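# Asymptotic risk of the Gini portfolio in a sparse elliptical factor model: Sharp moment thresholds and a moment-free replacement

Claude

*Autonomous unpublished manuscript*

**Public summary**

- In a sparse elliptical factor model, this article determines when the factor-based Gini portfolio attains the minimum risk, given slightly more than a finite mean.
- With comparable numbers of assets and dates and a factor exposure to hedge, the critical tail index is 4/3 for the Gini covariance matrix and 8/3 for the sample covariance matrix.
- In the same model, a new portfolio has relative excess risk $O_p(1/T)$ without moment conditions. Its limit law is locally optimal when the idiosyncratic errors form independent groups.

**Abstract:** Robust factor-based covariance estimators are mostly analyzed through matrix norms, whereas an investor cares about the risk of the resulting portfolio. We determine this risk for $N$ assets and $T$ dates, with $N\ge cT$ and $\log N=T^{o(1)}$. Returns follow a centered Gaussian scale mixture with pervasive factors that can be hedged, and short sales are allowed. The idiosyncratic scatter matrix is well conditioned and has boundedly many nonzero entries per row, each bounded away from zero. First, we give an asymptotic formula for the risk of the plug-in portfolios built from the sample covariance, Gini and spatial Kendall matrices. It assumes $2+\eta$, $1+\eta$ and no moments, respectively. If there is a factor exposure to hedge and $N\asymp T$, the Gini portfolio attains the oracle risk if and only if the volatility tail is $o(x^{-4/3})$. For the sample covariance the condition is $o(x^{-8/3})$. With such an exposure, all three portfolios fail unless $N=o(T^2)$. Second, we construct a cross-hedged portfolio whose relative excess risk is $O_p(1/T)$ without any moment condition. When the idiosyncratic errors form independent groups, $T$ times this excess risk is asymptotically an explicit constant plus a chi-squared variable. We prove that no rule has a better limit law uniformly over shrinking neighborhoods.

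**Keywords:** elliptical distribution; factor model; Gini covariance matrix; minimum variance portfolio; phase transition

**2020 Mathematics Subject Classification:** 91G10; 62H25

## 1 Introduction

The minimum variance portfolio is the part of Markowitz's theory [1] that needs no forecast of expected returns. For $N$ assets with covariance or scatter matrix $\Sigma$, it is

$$w_{\rm opt}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$

A portfolio $w$ with $\mathbf 1^\top w=1$ is judged by its relative excess risk, which we call its *regret*:

$$\mathcal R(w)=\frac{w^\top\Sigma w}{w_{\rm opt}^\top\Sigma w_{\rm opt}}-1. \tag{1}$$

Returns have heavy tails, and $N$ often exceeds the number $T$ of dates. Zhu and Shu [2] therefore proposed replacing $\Sigma$ by a low-rank plus sparse estimate of the Gini covariance matrix (GCM) of Dang et al. [3]. Their theory concerns loadings and common components. They leave matrix error bounds open and support the portfolio empirically. Two questions remain: ① When does the Gini portfolio have vanishing regret, and what does it gain over the sample covariance? ② What is the smallest regret that any rule can achieve under heavy tails?

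The robust factor literature mainly bounds errors in matrices and subspaces. The thresholding estimator POET [4] was extended to elliptical data in Ref. [5]. Moment conditions were weakened or removed in Refs. [6–9]. Such bounds do not control (1). The oracle risk is of order $1/N$, so a factor exposure of order $N^{-1/2}$ already matters.

Regret itself has been studied in several settings. Refs. [10, 11] give sufficient conditions under which particular factor-based portfolios attain the oracle risk. El Karoui [12] treats the unstructured sample covariance under elliptical laws. The closest work is that of Goldberg et al. [13] and Gurdogan and Shkolnik [14]. They showed that, for fixed $T$, sample eigenvectors leave a systematic factor exposure in the optimized portfolio. They also gave corrections under which it tends to zero, and Ref. [14] leaves the rate open. This *dispersion bias* is the mechanism behind our thresholds. We know of no earlier necessary and sufficient tail condition for a factor-based plug-in portfolio, and of no optimal limit law for the regret under heavy tails.

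We answer both questions in a sparse elliptical factor model, specified by Assumptions 1–4 below. Let $\sigma_t$ be the volatility on date $t$. Let $q=2,1,0$ denote the sample covariance, Gini and spatial Kendall matrices, and define the effective sample size

$$T_q=\frac{\left(\sum_t\sigma_t^q\right)^2}{\sum_t\sigma_t^{2q}}. \tag{2}$$

Suppose that there is a factor exposure to hedge and, for $q>0$, that slightly more than $q$ moments exist. Theorem 1 shows that the plug-in portfolio has $1+\mathcal R\asymp_p1+N/T_q^2$. Its regret can thus diverge even though the precision matrix is consistently estimated up to scale.

Theorem 2 gives a portfolio with regret $O_p(1/T)$ that needs neither moments nor $N=o(T^2)$. With $m$ factors and grouped idiosyncratic errors, $T\mathcal R$ is asymptotically distributed as $\kappa+\chi_m^2$ for an explicit $\kappa$. Theorem 3 shows that this law is locally optimal, even among rules that observe the factors and the volatilities. We also give a sharp population bound for the GCM that needs no factor structure (Proposition 1).

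Section 2 defines the portfolios, and Section 3 states the results. Section 4 specializes them to Student returns, and Section 5 concludes. All proofs are in the Supporting information.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is a coordinate vector. Positive constants $c,C$ may change between lines. We write $X\asymp_pY$ if $X/Y$ and $Y/X$ are both $O_p(1)$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|=O_p(T^\varepsilon Y)$ for every $\varepsilon>0$. Limits are taken as $T\to\infty$.

## 2 Methodology

### 2.1 Background on portfolio risk and the elliptical factor model

The returns are

$$y_t=\sigma_t(Lf_t+\epsilon_t),\qquad f_t\sim\mathcal N(0,I_m),\quad \epsilon_t\sim\mathcal N(0,\Psi), \tag{3}$$

with scatter matrix $\Sigma=LL^\top+\Psi$. The return of a fixed portfolio $w$ equals $(w^\top\Sigma w)^{1/2}$ times a variable whose law does not depend on $w$. Hence (1) remains meaningful when the variance is infinite. For example, $1+\mathcal R$ is the squared ratio of the two values at risk.

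Put

$$u=\Sigma^{-1}\mathbf 1,\qquad s=\mathbf 1^\top u,\qquad b=L^\top u,\qquad \beta=N\|b\|^2/s .$$

The oracle risk is $1/s$. From $\Sigma u=\mathbf 1$ we obtain

$$u=\Psi^{-1}(\mathbf 1-Lb),\quad b=(I_m+L^\top\Psi^{-1}L)^{-1}L^\top\Psi^{-1}\mathbf 1,\quad s=u^\top\Psi u+\|b\|^2. \tag{4}$$

The oracle thus holds $\Psi^{-1}\mathbf 1$ and sells the factor hedge $\Psi^{-1}Lb$. The vector $b$ measures the size of the hedge.

### 2.2 Gini covariance matrix and the plug-in portfolio

**Definition 1.** (Pairwise pilots) For $q\in\{0,1,2\}$, let

$$\widetilde G_q=\frac{2}{T(T-1)}\sum_{t<t'}\frac{(y_t-y_{t'})(y_t-y_{t'})^\top}{\|y_t-y_{t'}\|^{2-q}},\qquad G_q=\mathbb E\widetilde G_q .$$

**Definition 2.** (Decomposition of a pilot) For a positive semidefinite matrix $S$, let $\widehat\Gamma$ hold its $m$ leading eigenvectors, and put $S_x=\widehat\Gamma\widehat\Gamma^\top S$. Obtain $S_\epsilon$ from $S-S_x$ by setting to zero every entry of absolute value below $\operatorname{tr}(S-S_x)/(N\log T)$.

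For $S=\widetilde G_q$, define

$$\widehat G_q=S_x+S_\epsilon,\qquad \widehat w_q=\frac{\widehat G_q^{-1}\mathbf 1}{\mathbf 1^\top\widehat G_q^{-1}\mathbf 1}.$$

The fitted common component in Ref. [2] is $\widehat\Gamma\widehat\Gamma^\top y_t$. Hence $\widehat w_1$ is the output of the algorithm of Ref. [2], with a specific choice of its threshold. Likewise, $\widehat w_2$ is a POET portfolio. Whenever a portfolio is undefined, we use equal weights.

### 2.3 The cross-hedged portfolio

The plug-in rule uses the estimated loadings twice: to build the hedge and to measure the exposure that remains. The loading error is therefore multiplied by itself, and this product does not average out across assets. Our rule has two components.

**Component 1: Removing the volatility.** Let $P$ project onto the $m$ leading eigenvectors of $\sum_ty_ty_t^\top/\|y_t\|^2$. The *self-normalized pilot* is

$$\widetilde G_*=\sum_t\frac{y_ty_t^\top}{\|(I-P)y_t\|^2}. \tag{5}$$

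**Component 2: Separating the two uses of the loadings.** One half of the sample builds the hedge, and the other half measures the exposure. We take $T$ even.

**Algorithm 1:** Cross-hedged portfolio.

**Input:** The returns, the number $m$ of factors, and a pilot $\widetilde G_q$ with $q\in\{0,1,2,*\}$.

**Output:** The portfolio $\check w_q$.

1. Split the dates into two halves, and compute the pilot $S_j$ from half $j=1,2$ alone.
2. Obtain $\widehat\Gamma_j$, $S_{x,j}$ and $S_{\epsilon,j}$ from Definition 2.
3. Let $Q_j$ be the orthogonal projector onto the columns of $(S_j-S_{\epsilon,j})\widehat\Gamma_j$.
4. Solve $(S_{\epsilon,1}+S_{x,1}Q_2)v_1=\mathbf 1$ and $(S_{\epsilon,2}+S_{x,2}Q_1)v_2=\mathbf 1$.
5. Return $\check w_q=\frac12\left(v_1/\mathbf 1^\top v_1+v_2/\mathbf 1^\top v_2\right)$.

**Remark 1.** Normalization by a residual norm is due to Ding and Zheng [7]. Step 4 adapts split-sample instrumental variables [15], an idea applied to estimated betas in Ref. [16]. Exchanging the halves is cross-fitting [17]. The matrices in Step 4 are deliberately nonsymmetric.

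## 3 Theoretical analysis

We use four assumptions.

**Assumption 1.** Model (3) holds with $m\ge1$ fixed and known. All $\sigma_t,f_t,\epsilon_t$ are independent. The $\sigma_t$ are copies of a positive variable $\sigma$ whose law does not depend on $N$ or $T$.

**Assumption 2.** The entries of $L$ are bounded. The smallest eigenvalue of $N^{-1}(\mathbf 1,L)^\top(\mathbf 1,L)$ is at least $c$.

**Assumption 3.** The eigenvalues of $\Psi$ lie in $[c,C]$. Each row of $\Psi$ has at most $C$ nonzero entries, each of absolute value at least $c$.

**Assumption 4.** $N\ge cT$, and $\log N=O(T^\varepsilon)$ for every $\varepsilon>0$.

Assumption 1 includes the normal and all multivariate Student distributions. Assumption 2 says that the factors are pervasive and can be hedged. With Assumption 3 and (4), it gives $\|b\|=O(1)$ and $\|u\|^2\asymp s\asymp N$. The positions of the nonzero entries of $\Psi$ are unknown.

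For a pairwise pilot we also use the following condition.

**Condition (M$_q$).** Either $q=0$, or $\mathbb E\sigma^{q+\eta}<\infty$ for some $\eta>0$.

This asks slightly more than the existence of $G_q$.

We begin at the population level, because $G_1$ and $G_0$ are generally not proportional to $\Sigma$. The first result does not use Assumptions 1–4.

**Proposition 1.** Let the returns be elliptical and atomless, with any positive definite scatter matrix $\Sigma$ and a finite $q$th moment, where $q\in\{0,1\}$. Suppose that $\|\Sigma\|/\operatorname{tr}\Sigma\le\rho$ and $\varrho=(2-q)\rho<1$. Then, for some $a>0$,

$$(1-\varrho)\Sigma\preceq aG_q\preceq\Sigma .$$

On every nonempty closed convex set $\mathcal C$ of portfolios, the minimizer $w_G$ of $w^\top G_qw$ satisfies

$$\frac{w_G^\top\Sigma w_G}{\min_{w\in\mathcal C}w^\top\Sigma w}\le1+\frac{\varrho^2}{4(1-\varrho)} .$$

This bound is best possible when $1/\rho$ is an integer.

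For example, suppose that the first principal component carries at most one third of the trace. The population Gini portfolio then has regret at most $1/24$, with or without short sales.

Sampling error can cost much more. To describe it, let $F=(f_1,\dots,f_T)^\top$ and

$$d_{tt'}=\sigma_te_t-\sigma_{t'}e_{t'},\qquad D_{tt'}=\frac{\|L(\sigma_tf_t-\sigma_{t'}f_{t'})\|^2+(\sigma_t^2+\sigma_{t'}^2)\operatorname{tr}\Psi}{N}.$$

With $\nu$ chosen so that $\operatorname{tr}M=1$, define

$$M=\frac1\nu\sum_{t<t'}D_{tt'}^{q/2-1}d_{tt'}d_{tt'}^\top,\qquad \Xi_q=(F^\top MF)^{-1}F^\top M^2F(F^\top MF)^{-1}. \tag{6}$$

The $m\times m$ matrix $\Xi_q$ does not involve the realized errors $\epsilon_t$.

**Theorem 1.** Let $q\in\{0,1,2\}$, and let Assumptions 1–4 and (M$_q$) hold.

(i) For a random scalar $a_T>0$, we have $\|a_T\widehat G_q^{-1}-\Sigma^{-1}\|\prec T_q^{-1/2}$. In particular, this error tends to zero in probability.

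(ii) The regret satisfies

$$\mathcal R(\widehat w_q)=\frac{N^2}{s}\|\Xi_qb\|^2+o_p\left(1+\frac{N}{T_q^2}\right). \tag{7}$$

(iii) Suppose also that $\|b\|\ge c$. Then the main term in (7) is $\asymp_pN/T_q^2$, and

$$\mathcal R(\widehat w_q)\xrightarrow{p}0\quad\Longleftrightarrow\quad T\,\mathbb E\min\left\{1,\frac{\sqrt N\,\sigma^{2q}}{T^2}\right\}\to0. \tag{8}$$

Condition (8) requires $N=o(T^2)$, and is equivalent to it when $q=0$. If $q\in\{1,2\}$ and $N\asymp T^\gamma$ with $1\le\gamma<2$, it is equivalent to

$$x^{4q/(4-\gamma)}\,\mathbb P(\sigma>x)\to0\quad\text{as }x\to\infty .$$

Taking $\gamma=1$ gives the exponents $4/3$ and $8/3$. Part (i) supplies an error bound of the kind sought in Ref. [2], for the inverse matrix. Part (iii) shows that such a bound does not justify the portfolio. The condition $\|b\|\ge c$ holds, for example, if $\Psi$ is diagonal and all loadings on one factor exceed a positive constant.

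**Remark 2.** Proposition 1(i) of Ref. [2] states the squared loading rate $1/N+1/T$ without moment conditions. Under the assumptions of Theorem 1, the squared distance between the estimated and true loading spaces is in fact $\asymp_p1/T_q$ (Section S3). For the GCM and Student returns with $1<\alpha<2$ degrees of freedom, this is $T^{2/\alpha-2}\gg1/T$. That statement therefore needs a moment condition, and we do not use it.

We now turn to the best attainable regret. Call $\Psi$ *grouped* if the assets can be partitioned into groups $J$ such that $\Psi_{ij}\ne0$ exactly when $i$ and $j$ share a group. Diagonal matrices are grouped. In the grouped case put

$$\bar d=\frac{\sum_J|J|\,u_J^\top\Psi_{JJ}u_J}{u^\top\Psi u},\qquad \kappa=1+\bar d+\beta .$$

Thus $\bar d$ is a risk-weighted mean group size, and $\kappa=2+\beta$ when $\Psi$ is diagonal.

**Theorem 2.** Let Assumptions 1–4 hold.

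(i) For $q\in\{0,1,2\}$, under (M$_q$), we have $\mathcal R(\check w_q)\prec1/T_q$. In particular, $\mathcal R(\check w_q)\to0$ in probability.

(ii) Without any moment condition, $\mathcal R(\check w_*)=O_p(1/T)$.

(iii) If $\Psi$ is also grouped, then

$$T\,\mathcal R(\check w_*)-\kappa\xrightarrow{d}\chi_m^2 .$$

Parts (ii) and (iii) remain true for arbitrary positive $\sigma_t$, which may depend on each other and on all factors and errors.

The last sentence covers every centered elliptical law with scatter $\Sigma$ and no atom at the origin. The next theorem shows that the limit cannot be improved.

**Theorem 3.** Let Assumptions 1–4 hold at $(L^0,\Psi^0)$, with $\Psi^0$ grouped. Let $\widetilde w$ be any sequence of portfolio rules. These may use $(L^0,\Psi^0)$ and all of $(y_t,f_t,\sigma_t)_{t\le T}$. For every real $x$ there is a sequence $(L,\Psi)$, with the same groups and entrywise within $T^{-1/5}$ of $(L^0,\Psi^0)$, along which

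$$\limsup\ \mathbb P\left\{T\,\mathcal R(\widetilde w)-\kappa\le x\right\}\le\mathbb P(\chi^2_m\le x).$$

Such sequences satisfy Assumptions 2 and 3 for large $T$, so $\check w_*$ attains equality along all of them. To first order, not observing the factors, the volatilities and the groups costs nothing.

## 4 Portfolio analysis

We specialize the theorems to Student returns with $\alpha$ degrees of freedom, under Assumptions 2–4 and $\|b\|\ge c$. No simulations or market data are used.

Here $\mathbb P(\sigma>x)\sim Cx^{-\alpha}$. The classical limit theorems for sums give

$$T_q\asymp_p\begin{cases}T,&\alpha>2q,\\ T/\log T,&\alpha=2q,\\ T^{2-2q/\alpha},&q<\alpha<2q.\end{cases}$$

**Table 1.** The plug-in regret vanishes if and only if $N$ is of smaller order than the entry. A dash means that (M$_q$) fails.

| Pilot | $\alpha>4$ | $\alpha=3$ | $\alpha=2$ | $\alpha=3/2$ |
|---|---|---|---|---|
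| Sample covariance | $T^2$ | $T^{4/3}$ | – | – |
| Gini | $T^2$ | $T^2$ | $T^2/\log^2T$ | $T^{4/3}$ |
| Kendall | $T^2$ | $T^2$ | $T^2$ | $T^2$ |

The gain from the GCM can be unbounded. For $N\asymp T$ and $\alpha=5/2$, the variance is finite, yet the POET regret grows like $T^{1/5}$. The Gini regret tends to zero. By the criterion of Table 1, however, the GCM never improves on the Kendall matrix.

For Gaussian returns, (7) reads

$$\mathcal R(\widehat w_2)=\beta N/T^2+o_p(1+N/T^2).$$

For diagonal $\Psi$, the regret of $\check w_*$ is asymptotically $(2+\beta+\chi_m^2)/T$ for every $\alpha>0$. The term $2$ pays for the unknown idiosyncratic variances, $\beta$ for noise in the hedge, and $\chi^2_m$ for the remaining factor exposure.

## 5 Conclusions

Under Assumptions 1–4 and (M$_q$), with an exposure to hedge, a plug-in portfolio attains the oracle risk exactly when $N$ is small relative to the square of its effective sample size. The GCM halves the critical tail index of the sample covariance. Cross-hedging removes this restriction on $N$, and self-normalization removes the moment condition.

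Theorems 1–3 allow short sales and need the nonzero idiosyncratic covariances to be separated from zero. The optimal constant is proved only for grouped errors. Long-only constraints, serial dependence of the factors and errors, and the fixed-$T$ question of Ref. [14] are not settled here.

## Supporting information

### S1 Proof of Proposition 1

Put $p=2-q$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma$. The difference of two returns is elliptical with scatter $\Sigma$. By homogeneity, $G_q$ is proportional to $\mathbb E[zz^\top\|z\|^{-p}]$, where $z\sim\mathcal N(0,\Sigma)$. Since $\|z\|^{-p}\propto\int_0^\infty t^{p/2-1}e^{-t\|z\|^2/2}dt$,

$$aG_q=\int\Sigma(I+t\Sigma)^{-1}\mu(dt),\qquad \mu(dt)\propto t^{p/2-1}\det(I+t\Sigma)^{-1/2}dt .$$

We can take $\mu$ to be a probability measure, because $N\ge1/\rho>p$. For $p=2$ this representation is in Ref. [18].

The function $t^{p/2}\det(I+t\Sigma)^{-1/2}$ vanishes at $0$ and at $\infty$. Integrating its derivative gives

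$$p=\int\sum_j\frac{t\lambda_j}{1+t\lambda_j}\,d\mu\ \ge\ \frac1\rho\int\frac{t\lambda_1}{1+t\lambda_1}\,d\mu . \tag{9}$$

Hence the eigenvalues of $A=a\Sigma^{-1/2}G_q\Sigma^{-1/2}$ lie in $[1-\varrho,1]$.

Let $w_0$ minimize $w^\top\Sigma w$ on $\mathcal C$, and put $x=\Sigma^{1/2}w_G$ and $x_0=\Sigma^{1/2}w_0$. Optimality of $w_G$ gives $x^\top Ax\le x^\top Ax_0\le\|Ax\|\|x_0\|$. By the Kantorovich inequality,

$$\frac{\|x\|^2}{\|x_0\|^2}\le\frac{\|x\|^2\|Ax\|^2}{(x^\top Ax)^2}\le\frac{(2-\varrho)^2}{4(1-\varrho)},$$

which is the stated bound.

For sharpness, let $k=1/\rho$ and take the spectrum $(1,\dots,1,\varepsilon)$ with $k$ ones. By the equality in (9) and dominated convergence, the two eigenvalues of $A$ tend to $1-\varrho$ and $1$ as $\varepsilon\to0$. Under the budget constraint alone, the first inequality in the last display is an equality. Rotating $\Sigma$ places $x\propto A^{-1}\Sigma^{-1/2}\mathbf 1$ in any direction relative to the eigenbasis, including the extremal direction of the Kantorovich inequality. ∎

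### S2 Lemmas

Write $E=(\epsilon_1,\dots,\epsilon_T)$ and $Z=LF^\top+E$, with columns $z_t$. A *test vector* is a unit vector in $\mathbb R^N$ that is independent of the sample from which the pilot is computed. Bounds written with $\prec$ are uniform over dates and over any given family of $O(N)$ test vectors. We use two standard facts.

**(G1)** A polynomial of degree at most four in Gaussian variables exceeds $x$ times its $L^2$ norm in absolute value with probability at most $C\exp(-c\sqrt x)$ [19, Theorem 6.7]. By Assumption 4, polynomially many such variables are simultaneously $\prec$ their $L^2$ norms.

**(G2)** For fixed $M\succeq0$, Chevet's inequality [20, Section 8.7] gives $\mathbb E\|EM^{1/2}\|\le C(\sqrt{N\|M\|}+\sqrt{\operatorname{tr}M})$.

Rescaling a pilot changes none of our portfolios. Call a pilot *$(\delta,r)$-regular* if a positive multiple of it equals $S=Z\widehat MZ^\top$, where $\widehat M\succeq0$ and the following conditions hold.

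**(W1)** There is a matrix $M\succeq0$ with trace one. The quantities $M,\delta,r$ depend only on $F$ and the volatilities. For some $a>0$,

$$T^{-1/2}\le\delta=O_p(T^{-a}),\qquad \delta^{3/2}\le r\le C\delta,\qquad \|M\|_F+\|MF\|=O_p(\delta).$$

The matrix $H=F^\top MF$ satisfies $\|H\|+\|H^{-1}\|=O_p(1)$.

**(W2)** $-\theta M\preceq\widehat M-M\preceq\theta M$ for some $\theta\prec\delta$.

**(W3)** $g^\top(\widehat M-M)g'\prec r$ whenever each of $g,g'$ is a column of $F$ or equals $E^\top x$ for a test vector $x$.

We often use $N^{-1/2}\le C\delta$, and the fact that any positive power of $\delta$ absorbs the factor $T^\varepsilon$ in $\prec$.

Put $W=MFH^{-1}$, $\Xi=W^\top W$ and $U=EW$. Let $\Delta$ agree with $EME^\top-\Psi$ on the support of $\Psi$ and vanish elsewhere. Conditioning on $F$ and the volatilities, (G1), (G2) and a second moment calculation give

$$x^\top U\prec\delta,\quad x^\top(EME^\top-\Psi)x'\prec\delta,\quad \|U\|=O_p(\sqrt N\delta),\quad \|EM^{1/2}\|=O_p(\sqrt{N\delta}) \tag{10}$$

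for test vectors $x,x'$. Row sparsity then gives $\|\Delta\|\prec\delta$.

**Lemma 1.** Under Assumptions 1–4 and (M$_q$), the pilot $\widetilde G_q$ is regular, with $M$ from (6), $\delta=T_q^{-1/2}$ and $r=N^{-1/2}+\delta^{3/2}$. For deterministic unit vectors $v\in\mathbb R^m$, we have $v^\top\Xi v\asymp_p\delta^2$.

*Proof.* By the law of large numbers, $\delta^2\asymp T^{-2}\sum_t\sigma_t^{2q}$ with probability tending to one. For $q>0$,

$$\delta^2\le\frac{\max_t\sigma_t^q}{\sum_t\sigma_t^q}=O_p\left(T^{q/(q+\eta)-1}\right).$$

Put $x_t=\sigma_tf_t$ and $A_{tt'}=D_{tt'}^{q/2-1}$. Then $D_{tt'}\asymp\|x_t-x_{t'}\|^2+\sigma_t^2+\sigma_{t'}^2$. The quantities $\nu$ and $\nu H$ are sums over pairs of the kernels

$$A_{tt'}(\sigma_t^2+\sigma_{t'}^2)\qquad\text{and}\qquad A_{tt'}(x_t-x_{t'})(x_t-x_{t'})^\top .$$

Each kernel lies between constant multiples of an integrable kernel that does not depend on $N$ and has a positive definite mean. The weak law for U-statistics therefore applies, by truncation. It gives $\nu\asymp T^2$ with probability tending to one, and $H=\bar H+o_p(1)$ for a deterministic $\bar H$ with eigenvalues in $[c,C]$.

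Each $d_{tt'}$ has two nonzero entries, so $M\preceq2\operatorname{diag}(M)$. Since $A_{tt'}\le C\sigma_t^{q-2}$, we have $M_{tt}\le C\sigma_t^q/T$. Hence $\|M\|_F=O_p(\delta)$.

Row $t$ of $MF$ is

$$\nu^{-1}\sigma_t\sum_{t'\ne t}A_{tt'}(x_t-x_{t'})^\top . \tag{11}$$

For $q=0,1$, its norm is at most $C\sigma_t^q/T$. For $q=2$ it equals $\nu^{-1}T\sigma_t(x_t-\bar x)^\top$, where $\bar x$ is the mean of the $x_t$. In that case $\sum_t\sigma_t^2\|x_t-\bar x\|^2=O_p(\sum_t\sigma_t^4+T)$. This proves (W1).

Given $F$ and the volatilities, $\|y_t-y_{t'}\|^2/(ND_{tt'})$ has mean one and variance $O(1/N)$. By (G1), it equals $1+O_\prec(N^{-1/2})$. Also $y_t-y_{t'}=Zd_{tt'}$. Define $\widehat M$ by replacing $D_{tt'}$ in (6) with $\|y_t-y_{t'}\|^2/N$, keeping $\nu$. Then (W2) holds with $\theta\prec N^{-1/2}$. Condition (W3) follows because $g^\top Mg\prec1$.

It remains to bound $v^\top\Xi v$ from below. Since $F^\top W=I_m$,

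$$\Xi\succeq(F^\top F)^{-1}\succeq I_m/(2T) \tag{12}$$

with probability tending to one. This settles $q=0$.

For $q\ge1$, put $\bar v=\bar H^{-1}v$ and fix $\varepsilon>0$. Call date $t$ good if $|\bar v^\top f_t|\ge\zeta$ and $\|f_t\|\le1/\zeta$. Choose $\zeta$ so that a date is good with probability at least $1-\varepsilon$.

Let $K$ be a large constant. With probability tending to one, $\sum_{t'}\|x_{t'}\|\le CT$, and at least half of the dates satisfy $\sigma_{t'}+\|x_{t'}\|<K$. For these $t'$ and any good $t$ with $\sigma_t\ge K$, we have $A_{tt'}\ge c_\zeta\sigma_t^{q-2}$, where $c_\zeta$ does not depend on $K$. The product of (11) with $\bar v$ then has absolute value at least

$$\nu^{-1}T\sigma_t^{q-1}(c'_\zeta\sigma_t-C)\ge c''_\zeta\,\sigma_t^q/T,$$

provided $K$ is large enough.

By Markov's inequality given the volatilities, the good dates carry at least half of $\sum_{\sigma_t\ge K}\sigma_t^{2q}$ with probability at least $1-2\varepsilon$. The dates with $\sigma_t<K$ contribute at most $CK^{2q}/T$ to $\delta^2$, which (12) covers. Finally, $\|Wv\|=\|MF\bar v\|+o_p(\delta)$. Hence $\|Wv\|\ge c_\varepsilon\delta$ with probability at least $1-2\varepsilon-o(1)$. ∎

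**Lemma 2.** Let Assumptions 1–4 hold, let $S$ be a regular pilot, and write $\widehat\Psi=S_\epsilon$. With probability tending to one, $S_x=\widehat LK\widehat L^\top$ for some $N\times m$ matrix $\widehat L$ and some $K=H+o_p(1)$. There is also an $N\times m$ matrix $\check L$ with the same column space as $(S-\widehat\Psi)\widehat\Gamma$. With $V=\widehat L-L$, these satisfy:

(a) $\|V-U\|\prec\sqrt N\delta^{3/2}$ and $\|\check L-\widehat L\|=O_p(N^{-1/2})$;

(b) $\|\widehat\Psi-\Psi-\Delta\|\prec r$;

(c) $x^\top(\check L-L-U)\prec r$ and $x^\top V\prec\delta$ for test vectors $x$.

*Proof.* **Step 1: Regression on the true factors.** Put

$$\widehat H=F^\top\widehat MF,\quad \widetilde U=E\widehat MF\widehat H^{-1},\quad \widetilde L=L+\widetilde U,\quad R=E\widehat ME^\top-\widetilde U\widehat H\widetilde U^\top .$$

Then $S=\widetilde L\widehat H\widetilde L^\top+R$. The matrix $R$ is a Schur complement, so $0\preceq R\preceq E\widehat ME^\top$ and $\|R\|=O_p(N\delta)$.

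By (W3), $\widehat H-H\prec r$. Moreover,

$$\widetilde U-U=E(\widehat M-M)F\widehat H^{-1}+U(H\widehat H^{-1}-I).$$

Thus (W2), (W3) and (10) yield

$$\|\widetilde U-U\|\prec\sqrt N\delta^{3/2},\qquad x^\top(\widetilde U-U)\prec r,\qquad x^\top(R-EME^\top)x'\prec r. \tag{13}$$

Consequently $x^\top(R-\Psi)x'\prec\delta$, and $\|Rx\|\le(\|R\|\,x^\top Rx)^{1/2}\prec\sqrt{N\delta}$.

**Step 2: The leading eigenspace.** Let $S\widehat\Gamma=\widehat\Gamma\widehat\Lambda$. Since $\|R\|=o_p(N)$, Weyl's inequality shows that the eigenvalues of $\widehat\Lambda$ are $\asymp_pN$. The same holds for

$$\widehat\Gamma^\top\widetilde L\widehat H\widetilde L^\top\widehat\Gamma=\widehat\Lambda-\widehat\Gamma^\top R\widehat\Gamma .$$

So the singular values of $A=\widehat H\widetilde L^\top\widehat\Gamma$ are $\asymp_p\sqrt N$. Define

$$X=\widehat\Gamma A^{-1},\qquad \widehat L=SX=\widetilde L+RX,\qquad K=(X^\top SX)^{-1}=(\widehat H^{-1}+X^\top RX)^{-1}.$$

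Direct substitution gives $S_x=\widehat LK\widehat L^\top$ and $X=\widehat LB$, where $B=A\widehat\Lambda^{-1}A^{-1}=O_p(1/N)$. Also $\|X\|=O_p(N^{-1/2})$, so $V=\widetilde U+RX=O_p(\sqrt N\delta)$.

Insert $X=(L+V)B$ and apply Step 1 to the columns of $L$. This gives

$$\|RX\|\prec\sqrt\delta+\sqrt N\delta^2\prec\sqrt N\delta^{3/2},\qquad x^\top(R-\Psi)X\prec\frac{\sqrt N\delta+N\delta^{3/2}}N\prec\delta^{3/2}. \tag{14}$$

The first bound in (a) follows from (13) and (14). Also $X^\top RX\prec\delta^{3/2}$, so $K=\widehat H+O_\prec(\delta^{3/2})$.

**Step 3: Thresholding.** The rows of $\Psi L$ are bounded, so $e_i^\top\Psi X\prec(1+\sqrt N\delta)/N\prec\delta^2$. By (14), the rows of $RX=\widehat L-\widetilde L$ are $\prec\delta^{3/2}$. The rows of $\widetilde L$ are uniformly $O_p(1)$. Therefore

$$(S-S_x)_{ij}=R_{ij}+O_\prec(\delta^{3/2})=(EME^\top)_{ij}+O_\prec(r)=\Psi_{ij}+O_\prec(\delta).$$

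The threshold is thus of order $1/\log T$. By Assumption 3, it retains exactly the support of $\Psi$ with probability tending to one. Row sparsity now gives (b).

Finally, put $\check L=(S-\widehat\Psi)X=\widehat L-\widehat\Psi X$. This gives the second bound in (a). We have

$$\check L-L-U=(\widetilde U-U)+(R-\Psi)X-(\widehat\Psi-\Psi)X .$$

The first bound in (c) follows from (13), (14) and (b). The second follows from the first, (a) and (10). ∎

**Lemma 3.** Under Assumptions 1–4, the pilot $\widetilde G_*$ is regular with $M=I_T/T$, $\delta=T^{-1/2}$ and $r=T^{-3/4}$.

*Proof.* The volatilities cancel from both $P$ and (5), so we may take $y_t=z_t$.

First consider the pilot $\sum_tz_tz_t^\top/\|z_t\|^2$. By (G1),

$$\|z_t\|^2=(\|Lf_t\|^2+\operatorname{tr}\Psi)\{1+O_\prec(N^{-1/2})\}.$$

Take $M$ diagonal, with entries proportional to $(\|Lf_t\|^2+\operatorname{tr}\Psi)^{-1}$. By the law of large numbers, these entries and the rows of $MF$ are uniformly $O_p(1/T)$, and $\|H\|+\|H^{-1}\|=O_p(1)$. As in Lemma 1, this pilot is regular with $\delta=T^{-1/2}$. Let $\widehat L,V,U,W$ refer to it.

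Since $P\widehat L=\widehat L$, we have $(I-P)z_t=(I-P)(\epsilon_t-Vf_t)$. Lemma 2 gives $\|Vf_t\|\prec\sqrt{N/T}$ and

$$\|P\epsilon_t\|\prec N^{-1/2}\left(\|L^\top\epsilon_t\|+\|V\|\|\epsilon_t\|\right)\prec\sqrt{N/T}.$$

Separating the term $t'=t$ in $\epsilon_t^\top U=\sum_{t'}(\epsilon_t^\top\epsilon_{t'})W_{t'\cdot}$ shows that $\epsilon_t^\top U\prec N/T$. Lemma 2(a) then gives $\epsilon_t^\top V\prec NT^{-3/4}$. Hence

$$\|(I-P)z_t\|^2=\|\epsilon_t\|^2+O_\prec(NT^{-3/4}).$$

Put $\omega_t=\|\epsilon_t\|^2/\operatorname{tr}\Psi-1$, so that $\omega_t\prec N^{-1/2}$. A multiple of $\widetilde G_*$ equals $Z\widehat MZ^\top$, with $\widehat M$ diagonal and

$$T\widehat M_{tt}=1-\omega_t+O_\prec(T^{-3/4}).$$

Conditions (W1) and (W2) follow for $M=I_T/T$.

For $g,g'$ as in (W3), the average $T^{-1}\sum_t\omega_tg_tg'_t$ has variance $O(1/(NT))$. Its mean is zero if $g$ or $g'$ is a column of $F$. Otherwise its mean is $2x^\top\Psi^2x'/\operatorname{tr}\Psi=O(1/N)$. By (G1), the average is $\prec1/T$. Since $g_tg'_t\prec1$, (W3) follows. ∎

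### S3 Proof of Theorem 1

By Lemmas 1 and 2, we may rescale so that $\widehat G_q=\widehat\Psi+\widehat LK\widehat L^\top$.

**Part (i).** Woodbury's identity gives

$$\widehat G_q^{-1}=\widehat\Psi^{-1}-\widehat\Psi^{-1}\widehat L\left(K^{-1}+\widehat L^\top\widehat\Psi^{-1}\widehat L\right)^{-1}\widehat L^\top\widehat\Psi^{-1}.$$

The same formula with $(\Psi,L,I_m)$ gives $\Sigma^{-1}$. The matrices in parentheses have eigenvalues of order $N$ and differ by $O_\prec(N\delta)$. Also $\widehat\Psi-\Psi\prec\delta$ and $V\prec\sqrt N\delta$. This proves (i).

**Part (ii).** Let $\widehat u=\widehat G_q^{-1}\mathbf 1$ and $\widehat b=K\widehat L^\top\widehat u$. Then

$$\widehat u=\widehat\Psi^{-1}(\mathbf 1-\widehat L\widehat b),\qquad \widehat b=\left(K^{-1}+\widehat L^\top\widehat\Psi^{-1}\widehat L\right)^{-1}\widehat L^\top\widehat\Psi^{-1}\mathbf 1 .$$

Comparison with (4) gives $\widehat b-b=o_p(1)$ and $\|\widehat u-u\|=o_p(\sqrt N)$. So $\mathbf 1^\top\widehat u$ and $\widehat u^\top\Psi\widehat u$ both equal $s\{1+o_p(1)\}$. Therefore

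$$\mathcal R(\widehat w_q)=\{1+o_p(1)\}\|L^\top\widehat u\|^2/s+o_p(1). \tag{15}$$

Since $L=\widehat L-V$, the factor exposure is exactly

$$L^\top\widehat u=K^{-1}\widehat b+V^\top\widehat\Psi^{-1}V\widehat b-V^\top\widehat\Psi^{-1}(\mathbf 1-L\widehat b). \tag{16}$$

The first term is $O_p(1)$. Given $F$ and the volatilities, the rows of $\Psi^{-1/2}U$ are independent $\mathcal N(0,\Xi_q)$ vectors. By Lemma 2, the second term is therefore $N\Xi_qb+o_p(N\delta^2)$.

For the third term, it suffices to bound $V^\top\widehat\Psi^{-1}x_0$ when $x_0$ is $\mathbf 1$ or a column of $L$. Put $x=\Psi^{-1}x_0$. By Lemma 2(b),

$$\widehat\Psi^{-1}=\Psi^{-1}-\Psi^{-1}\Delta\Psi^{-1}+O_\prec(r).$$

Parts (a) and (c) of that lemma then give

$$V^\top\widehat\Psi^{-1}x_0=-U^\top\Psi^{-1}\Delta x+O_\prec(\sqrt N\delta+N\delta r).$$

Since $N\delta r=\sqrt N\delta+N\delta^{5/2}$, the remainder is $o_p(\sqrt N+N\delta^2)$.

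A norm bound on $U^\top\Psi^{-1}\Delta x$ would be as large as the second term of (16), so we use cancellation. Condition on $F$ and the volatilities. For a column $g$ of $W$, put $\phi(E)=g^\top E^\top\Psi^{-1}\Delta x$. This is an odd function of $E$, so its mean is zero. Its gradient is

$$\Psi^{-1}\Delta x\,g^\top+(B+B^\top)EM,\qquad B_{ij}=(\Psi^{-1}Eg)_i\,x_j\,\mathbf 1\{\Psi_{ij}\ne0\}.$$

The entries of $\Delta$ and the rows of $EM$ have $L^4$ norms $O(\|M\|_F)$. The entries of $\Psi^{-1}Eg$ have $L^4$ norms $O(\|g\|)$. Row sparsity and the Cauchy–Schwarz inequality give

$$\mathbb E\|\nabla\phi\|_F^2\le C\|x\|^2\|g\|^2\|M\|_F^2 .$$

By the Gaussian Poincaré inequality, $\phi=O_p(\sqrt N\delta^2)$.

We have shown that $L^\top\widehat u=N\Xi_qb+o_p(\sqrt N+N\delta^2)$. Substituting in (15) proves (7).

**Part (iii).** We have $b^\top\Xi_qb/\|b\|\le\|\Xi_qb\|\le\|\Xi_q\|\|b\|$. By Lemma 1, the main term of (7) is $\asymp_pN\delta^4$. So the regret vanishes if and only if $\sqrt N\delta^2\to0$ in probability. Since $\delta^2\ge1/T$, this requires $N=o(T^2)$. For $q=0$ we have $\delta^2=1/T$, so the two conditions coincide.

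Put $Y_t=\sqrt N\sigma_t^{2q}/T^2$. The condition says that $\sum_tY_t\to0$ in probability, which is equivalent to $(\mathbb Ee^{-Y_1})^T\to1$. Since $1-e^{-y}\asymp\min(1,y)$, this is (8).

Now let $N\asymp T^\gamma$, and put $a=4q/(4-\gamma)$, so that $a<2q$. Condition (8) becomes

$$\int_0^1T\,\mathbb P\left(\sigma>T^{1/a}v^{1/(2q)}\right)dv\to0 .$$

This implies $T\,\mathbb P(\sigma>T^{1/a})\to0$, which is the stated tail condition. Conversely, under that condition the integrand tends to zero and is at most $Cv^{-a/(2q)}$. Dominated convergence completes the proof. ∎

*Justification of Remark 2.* Let $P_L$ project onto the columns of $L$. The singular values of $\widehat L$ are $\asymp_p\sqrt N$, and $P_LU=O_p(\delta)$. Lemmas 1 and 2 give

$$\|(I-P_L)\widehat\Gamma\|_F^2\asymp_p\|(I-P_L)V\|_F^2/N\asymp_p\operatorname{tr}\Xi_q\asymp_p1/T_q .$$

### S4 Proof of Theorem 2

For $v=u+h$, direct calculation gives

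$$\mathcal R\left(\frac{v}{\mathbf 1^\top v}\right)=\frac{s\,h^\top\Sigma h-(\mathbf 1^\top h)^2}{(s+\mathbf 1^\top h)^2},\qquad h^\top\Sigma h=h^\top\Psi h+\|L^\top h\|^2. \tag{17}$$

Apply Lemma 2 to each half, with subscripts marking the half. The values of $\delta$ and $r$ for a half are $O_p$ of their full-sample values, so we use the latter. For the self-normalized pilot we may set $\sigma_t\equiv1$, because the algorithm does not depend on the volatilities. This also proves the last sentence of the theorem.

We have $S_{x,1}Q_2=\widehat L_1K'\check L_2^\top$, where

$$K'=K_1\widehat L_1^\top\check L_2(\check L_2^\top\check L_2)^{-1}=H_1+o_p(1).$$

By Woodbury's identity, the first system in Step 4 is invertible with probability tending to one. Its solution is $v_1=\widehat\Psi_1^{-1}(\mathbf 1-\widehat L_1b_1)$, where

$$b_1=K'\check L_2^\top v_1=\left(K'^{-1}+\check L_2^\top\widehat\Psi_1^{-1}\widehat L_1\right)^{-1}\check L_2^\top\widehat\Psi_1^{-1}\mathbf 1=b+O_\prec(\delta).$$

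Put $h_1=v_1-u$ and $\xi_1=U_1b+\Delta_1u$. By (4) and Lemma 2,

$$h_1=g-\widehat\Psi_1^{-1}\widehat L_1(b_1-b),\qquad g=-\widehat\Psi_1^{-1}\{V_1b+(\widehat\Psi_1-\Psi)u\}=-\Psi^{-1}\xi_1+O_\prec(\sqrt Nr). \tag{18}$$

In particular, $g$ and $h_1$ are $\prec\sqrt N\delta$.

The vectors $u$ and $g$, and the columns of $\widehat\Psi_1^{-1}\widehat L_1$, are independent of the second half. Applying Lemma 2(c) and (10) to them gives $(\check L_2-L)^\top v_1=U_2^\top u+O_\prec(\sqrt Nr)$. Hence

$$L^\top h_1=K'^{-1}b_1-b-U_2^\top u+O_\prec(\sqrt Nr). \tag{19}$$

The term of order $N\delta^2$ in (16) is absent from (19). The same formulas hold with the halves exchanged.

**Part (i).** By (18) and (19), $h_j^\top\Sigma h_j\prec N\delta^2$. Apply (17) and the convexity of $\mathcal R$.

**Part (ii).** Put $\ell=\sqrt{N/T}$, which is bounded below. By Lemma 3, $K'=I_m+o_p(1)$, and the remainders in (18) and (19) are $o_p(\ell)$. Second moment calculations given $F$ show that $\xi_1$ and $U_2^\top u$ are $O_p(\ell)$. Thus

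$$L^\top h_1=-U_2^\top u+o_p(\ell)=O_p(\ell). \tag{20}$$

Multiply (18) by $L^\top$. The singular values of $L^\top\widehat\Psi_1^{-1}\widehat L_1$ are $\asymp_pN$, so

$$\|b_1-b\|=O_p\left(\|L^\top\Psi^{-1}\xi_1\|/N\right)+o_p(T^{-1/2}). \tag{21}$$

This is $O_p(T^{-1/2})$, whence $h_1=O_p(\ell)$. Part (ii) follows from (17), (20) and convexity.

**Part (iii).** For grouped $\Psi$, the entries of $u$ are bounded by (4). Given $F$, the group subvectors of $\xi_1$ are independent and centered. Their second and fourth moments are uniformly $O_p(T^{-1})$ and $O_p(T^{-2})$. Hence $x^\top\xi_1=O_p(\|x\|/\sqrt T)$ for deterministic $x$.

Now (21) gives $b_1-b=o_p(T^{-1/2})$. Consequently

$$h_1=-\Psi^{-1}\xi_1+o_p(\ell),\qquad \mathbf 1^\top h_1=o_p(N/\sqrt T).$$

So $sv_j/\mathbf 1^\top v_j=v_j\{1+o_p(T^{-1/2})\}$. Put $h=s\check w_*-u$, $\xi=(\xi_1+\xi_2)/2$ and $\bar U=(U_1+U_2)/2$. Then

$$h=-\Psi^{-1}\xi+o_p(\ell),\qquad L^\top h=-\bar U^\top u+o_p(\ell),\qquad \mathcal R(\check w_*)=h^\top\Sigma h/s .$$

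Given $F$, the rows of $\Psi^{-1/2}\bar U$ are independent $\mathcal N(0,\bar\Xi)$ vectors, where

$$\bar\Xi=\tfrac14\left\{(F_1^\top F_1)^{-1}+(F_2^\top F_2)^{-1}\right\}=T^{-1}\{I_m+o_p(1)\}.$$

Therefore $\bar U^\top u\sim\mathcal N(0,u^\top\Psi u\,\bar\Xi)$ given $F$, and $T\|L^\top h\|^2/s\to\chi^2_m$ in distribution.

The linear and quadratic parts of $\xi$ are uncorrelated. The Gaussian fourth moment formula gives, for each group $J$,

$$\mathbb E\left[\xi_J^\top\Psi_{JJ}^{-1}\xi_J\mid F\right]=|J|\,b^\top\bar\Xi b+\frac{|J|+1}{T}\,u_J^\top\Psi_{JJ}u_J .$$

Summing over groups and applying Chebyshev's inequality yields $Th^\top\Psi h/s=\kappa+o_p(1)$. ∎

### S5 Proof of Theorem 3

**Step 1: A local prior.** Let $k=\lceil\sqrt T\rceil$ and $\Omega=\Psi^{-1}$. Draw the groups independently. Let $\Omega_{JJ}$ be Wishart with $k$ degrees of freedom and mean $\Omega_{JJ}^0$. Given $\Omega_{JJ}$, let the columns of $L_J-L_J^0$ be independent $\mathcal N(0,\Psi_{JJ}/k)$ vectors.

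By (G1), all entries of $L-L^0$ and $\Psi-\Psi^0$ are $\prec T^{-1/4}$. The stated neighborhood therefore has prior probability tending to one. Uniformly on it, (4) gives

$$b=b^0+o(1),\qquad s=s^0\{1+o(1)\},\qquad \kappa=\kappa^0+o(1).$$

It suffices to prove the inequality under the joint law of the parameter and the data. Some point of the neighborhood then has probability at most this average plus $o(1)$.

Observing $(y_t,f_t,\sigma_t)$ amounts to observing the Gaussian regression $z_t=Lf_t+\epsilon_t$, for which the prior is conjugate. Put $A=kI_m+F^\top F$, so that $A=T\{I_m+o_p(1)\}$. Given the data, the groups are independent, and $\Omega_{JJ}$ is Wishart with $k+T$ degrees of freedom and some mean $\bar\Omega_{JJ}$. Moreover,

$$L_J=\bar L_J+\Psi_{JJ}^{1/2}N_JA^{-1/2}, \tag{22}$$

where $N_J$ is a standard Gaussian matrix independent of $\Omega$. The matrices $\bar L$ and $\bar\Omega$ are functions of the data. By (G1), they are entrywise within $o_p(1)$ of $L$ and $\Omega$, and hence of $L^0$ and $\Omega^0$.

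Put $h=s\widetilde w-u$. By (17),

$$T\mathcal R(\widetilde w)=\frac Ts\,h^\top\Psi h+\frac Ts\,\|L^\top h\|^2. \tag{23}$$

**Step 2: The idiosyncratic term.** For $v\in\mathbb R^m$, define

$$\xi(v)=\Omega(\mathbf 1-Lv)-\bar\Omega(\mathbf 1-\bar Lv)=(\Omega-\bar\Omega)(\mathbf 1-\bar Lv)-\Omega(L-\bar L)v .$$

By (4), $h+\xi(b)$ lies in the span $\mathcal S$ of $\widetilde w$, $\bar\Omega\mathbf 1$ and the columns of $\bar\Omega\bar L$. This space is determined by the data and has dimension at most $m+2$.

The coefficients of the affine map $\xi$ have norm $O_p(\sqrt{N/T})$. Hence $\xi(b)=\xi(b^0)+o_p(\sqrt{N/T})$.

Given the data, the group subvectors of $\xi=\xi(b^0)$ are independent and centered. Their second and fourth moments are uniformly $O_p(T^{-1})$ and $O_p(T^{-2})$. With $g=\mathbf 1-\bar Lb^0$, the Wishart moments and (22) give

$$\mathbb E\left[\xi_J^\top\bar\Omega_{JJ}^{-1}\xi_J\mid\text{data}\right]=\frac{|J|+1}{k+T}\,g_J^\top\bar\Omega_{JJ}g_J+|J|\,b^{0\top}A^{-1}b^0 .$$

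Here $g_J^\top\bar\Omega_{JJ}g_J=u_J^\top\Psi_{JJ}u_J+o_p(1)$, uniformly in $J$. By Chebyshev's inequality,

$$\xi^\top\bar\Omega^{-1}\xi=\frac sT\{\kappa+o_p(1)\}.$$

In the inner product defined by $\bar\Omega^{-1}$, the projection of $\xi$ on $\mathcal S$ has squared norm $O_p(1/T)$, which is negligible. Also $\|\Psi-\bar\Omega^{-1}\|=o_p(1)$. Since $h\in\mathcal S-\xi(b)$, we conclude that

$$\frac Ts\,h^\top\Psi h\ge\kappa-o_p(1). \tag{24}$$

**Step 3: The factor term.** Let $\tau^2=(s^0)^2\,\widetilde w^\top\Psi\widetilde w$, which is positive. By (22), given the data and $\Omega$, the vector $s^0L^\top\widetilde w-b^0$ is Gaussian with covariance $\tau^2A^{-1}$. Thus

$$Y=\tau^{-2}\left\|A^{1/2}(s^0L^\top\widetilde w-b^0)\right\|^2$$

is conditionally noncentral chi-squared with $m$ degrees of freedom. In particular, $\mathbb P(Y\le x)\le\mathbb P(\chi_m^2\le x)$ for every $x$.

Consider the event $\{T\mathcal R(\widetilde w)-\kappa\le x\}$. On it, $h^\top\Psi h=O_p(s/T)$, so $\tau^2=s\{1+o_p(1)\}$. By (23) and (24), also $T\|L^\top h\|^2/s\le x+o_p(1)$. Finally,

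$$s^0L^\top\widetilde w-b^0=\frac{s^0}{s}L^\top h+o_p(1),$$

and $T/s=O_p(1)$ by Assumption 4. Hence $Y\le x+o_p(1)$ on this event. The distribution function of $\chi_m^2$ is continuous, so the theorem follows. ∎
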